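\documentclass{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round, authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ee}{\mathbf e}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\allowdisplaybreaks

\title[Softmax policy gradient with arbitrary features]{Linear convergence and divergence of entropy-regularized softmax policy gradient with arbitrary features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider policy gradient with log-linear policies for entropy-regularized Markov decision processes (MDPs) on Polish spaces, assuming $Q^\pi_\tau$-realizability up to a baseline.
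Chen, \v{S}i\v{s}ka and Szpruch proved linear convergence of the gradient flow for features that make the regularizer radially unbounded.
We allow arbitrary bounded measurable features and show that the flow reaches the optimal value if and only if a $\chi^2$-type distribution mismatch coefficient stays bounded along it.
Values and parameters then converge linearly, with a sharp exponent that does not depend on the initialization.
The criterion holds from every initialization if the optimal occupancy measure has a square-integrable density with respect to the initial distribution, which a geometric roll-in of the reference policy always ensures.
It also holds, for every initial distribution, in finite MDPs and in the previously known cases.
In all these cases constant small step sizes give linear convergence as well.
Finally, realizability alone is not enough: we construct a linear MDP with five simplex features and a fully supported initial distribution in which the flow escapes to infinity and stays suboptimal.
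\end{abstract}

\maketitle

\section{Introduction}

\textbf{Overview:}
Policy gradient (PG) minimizes the cost of a Markov decision process by gradient descent on the parameters of the policy.
The objective is not convex, so global convergence has to come from the structure of the problem.
With entropy regularization and one softmax parameter for each state-action pair, \citet{mei2020global} obtained a linear rate.
Large or continuous problems call for shared parameters, and the basic model is the log-linear policy
\[
\pi_\theta(\dd a|s)\propto \exp\langle\theta,g(s,a)\rangle\,\mu(\dd a),\qquad \theta\in\R^p,
\]
with features $g$ and a reference measure $\mu$.
Writing $V^\pi_\tau(\rho)$ for the regularized cost from the initial distribution $\rho$, we study the flow and the iteration
\begin{align}
\tfrac{\dd}{\dd t}\theta_t&=-\nabla V^{\pi_{\theta_t}}_\tau(\rho),\label{eq:flow}\\
\theta^{(n+1)}&=\theta^{(n)}-\eta\nabla V^{\pi_{\theta^{(n)}}}_\tau(\rho),\qquad \theta^{(0)}=\theta_0.\label{eq:gd}
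\end{align}

The closest earlier work, and the strongest we know of on this problem, is \citet{chen2026}.
Their Theorems~5 and~9 give linear convergence of \eqref{eq:flow} under $Q^\pi_\tau$-realizability and a condition on the features.
The action space is compact, $\mu$ has full support, $g$ is continuous in $a$, and
\begin{equation}\label{eq:null}
\mu\Big(\operatorname*{arg\,max}_{a\in A}\langle v,g(s,a)\rangle\Big)=0
\end{equation}
for every state $s$ and every $v\neq0$ (every nonzero $v\perp\mathbf 1$ if the features take values in the simplex).
This excludes finite action spaces and hat functions, and it requires each single state to see all the relevant directions of the parameter space.
We determine what happens when the condition is removed.

\textbf{Outline of the argument:}
Let $J$ be the suboptimality and let $\beta=\tau/(1-\gamma)$.
Realizability provides a parameter $w(\theta)$ for the soft greedy improvement of $\pi_\theta$.
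As observed by \citet{chen2026},
\[
\nabla J(\theta)=\beta\,\bar G^{\pi_\theta}u(\theta),\qquad u(\theta):=\theta-w(\theta),
\]
where $\bar G^{\pi}$ is the Fisher information matrix (FIM) averaged over the occupancy measure.
This yields a Polyak--\L ojasiewicz (P\L) inequality on bounded sets, so the task is to bound the trajectory.

The flow pulls $\theta$ towards the target $w(\theta)$, which lowers $\frac12\|u\|^2$ at the rate $\beta E$, where $E=u^\top\bar G^{\pi_\theta}u$.
The difficulty is that the target moves, while $E$ can be arbitrarily small.
We show that the target is slow precisely when $E$ is small:
\[
\big\|\tfrac{\dd}{\dd t}w(\theta_t)\big\|\le C\sqrt{\kappa E}\,\|\nabla J\|,
\]
where $\kappa$ measures the mismatch between the optimal and the current occupancy measure.
Completing the square eliminates $E$, and with it the FIM.
What remains is proportional to $\|u\|^2\|\nabla J\|^2$, and $\|\nabla J\|^2$ is integrable in time.
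Thus $\|u\|\,e^{MJ}$ is a Lyapunov function for a suitable constant $M$.
It is radially unbounded even when $J$ is bounded.

\textbf{Key differences with earlier arguments:}
The tabular analysis treats the parameters of each state separately, which is impossible when they are shared.
\citet{chen2026} use $J$ itself as the Lyapunov function, and this is why they need \eqref{eq:null}.
Their P\L{} constant is an average of smallest eigenvalues of statewise matrices, which vanishes if there are fewer actions than features.
We use the smallest positive eigenvalue of the averaged matrix.

Some control of the mismatch is unavoidable.
If a group of states is hardly visited, their values can rise at almost no cost in $J$ and still displace the target.
Our counterexample repeats such a displacement in a cycle and gains a little in $\|\theta\|$ on every lap.

\textbf{Literature review:}
Mismatch coefficients and exploratory initial distributions go back to \citet{kakade2002} and are central in \citet{agarwal2021}.
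For tabular entropy-regularized PG see \citet{mei2020global} and \citet{liu2024}.
The bandit analysis of \citet{mei2020global} contracts the distance to a fixed target, and our Lyapunov function extends that idea to a moving one.
\citet{li2021} show that unregularized tabular PG can need exponential time.
Other parametrizations and regularizers for finite MDPs are studied by \citet{labbi2026} and \citet{dai2026}.

With linear features and no regularization, \citet{lin2025} show that PG can fail in a three-armed bandit with realizable rewards.
Theorem~\ref{thm:global} shows that regularization removes this failure in every realizable finite MDP.
Natural PG and mirror descent are treated by \citet{cayci2024}, \citet{kerimkulov2025} and \citet{zorba2026}.
These methods cancel the FIM, so the difficulty addressed here does not arise for them.

Two of our lemmas have relatives elsewhere.
\citet{weisz2023} relate unregularized $Q^\pi$-realizable MDPs to linear MDPs by skipping certain states.
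Lemma~\ref{lem:linear} shows that with regularization the transitions are exactly linear up to a baseline.
Lemma~\ref{lem:finite} is a Lyapunov version of the fact that successive projections onto finitely many affine subspaces stay bounded \citep{aharoni1984,meshulam1996,bauschke2025}.

\textbf{Main contributions of this paper:}
Under the realizability assumption of \citet{chen2026}, and for arbitrary bounded measurable features, we:
\begin{enumerate}
\item Give a necessary and sufficient condition for convergence of the flow, with the sharp exponent and an explicit non-asymptotic bound, see Theorem~\ref{thm:char}.
\item Deduce global linear convergence, in continuous and discrete time, for a class of problems that strictly contains theirs, see Theorem~\ref{thm:global}.
\item Show that a roll-in of the reference policy gives global linear convergence with no further assumption, see Corollary~\ref{cor:rollin}.
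\item Prove that \eqref{eq:null} cannot simply be deleted, even in a linear MDP, see Theorem~\ref{thm:counter}.
\end{enumerate}

\section{Formulation and statement of the main results}

Throughout, $S$ and $A$ are Polish spaces, $P\in\mathcal P(S|S\times A)$, $c\in B_b(S\times A)$, $\gamma\in[0,1)$ and $\tau>0$.
The measures $\mu\in\mathcal P(A)$ and $\rho\in\mathcal P(S)$ are arbitrary, and $g:S\times A\to\R^p$ is measurable with Euclidean norm $\|g\|\le1$.
Let $\Pi_\mu$ be the set of policies $\pi$ for which $\log\frac{\dd\pi}{\dd\mu}$ is bounded on $S\times A$.
For $\pi\in\Pi_\mu$ put
\[
P_\pi(\cdot|s)=\int_AP(\cdot|s,a)\,\pi(\dd a|s),\qquad R_\pi=\sum_{n\ge0}\gamma^nP_\pi^n,\qquad d^\pi=d^\pi_\rho=(1-\gamma)\rho R_\pi ,
\]
and define
\[
V^\pi_\tau=R_\pi\Big[\int_Ac(\cdot,a)\,\pi(\dd a|\cdot)+\tau\KL(\pi|\mu)\Big],\qquad Q^\pi_\tau=c+\gamma PV^\pi_\tau,\qquad V^\pi_\tau(\rho)=\int_S V^\pi_\tau\,\dd\rho .
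\]
Here $\KL(\pi|\pi')$ is the function $s\mapsto\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
By the dynamic programming principle \citep[Theorem~B.1]{kerimkulov2025} there is $\pi^*\in\Pi_\mu$ that is optimal at every state and satisfies $\pi^*\propto\exp(-Q^{\pi^*}_\tau/\tau)\mu$.
We write
\[
V^*_\tau=V^{\pi^*}_\tau,\qquad d^*=d^{\pi^*},\qquad J(\theta)=V^{\pi_\theta}_\tau(\rho)-V^*_\tau(\rho),\qquad\beta=\frac{\tau}{1-\gamma}.
\]
The following is Assumption~1 of \citet{chen2026}.

\begin{assumption}[$Q^\pi_\tau$-realizability up to a baseline]\label{asp:real}
Every $\pi\in\Pi_\mu$ admits $\boldsymbol\theta(\pi)\in\R^p$ and $b^\pi\in B_b(S)$ with $-\frac1\tau Q^\pi_\tau(s,a)=\langle\boldsymbol\theta(\pi),g(s,a)\rangle+b^\pi(s)$ on $S\times A$.
\end{assumption}

It holds in every linear MDP, that is, whenever $c$ is linear in $g$ and $P(\cdot|s,a)=\sum_ig_i(s,a)\psi_i$ for finite signed measures $\psi_i$.

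Let $G^\pi(s)$ be the covariance matrix of $g(s,\cdot)$ under $\pi(\cdot|s)$, and let $\bar G^\pi=\int_S G^\pi(s)\,d^\pi(\dd s)$.
Any two policies in $\Pi_\mu$ have a bounded density ratio, so the measures $d^\pi$ all have the same null sets.
Consequently the matrices $\bar G^\pi$ have a common kernel: the set of $v$ such that $\langle v,g(s,\cdot)\rangle$ is $\mu$-a.e.\ constant for $d^*$-a.e.\ $s$.
Let $H$ be its orthogonal complement.
The component of $\theta$ in $H^\perp$ does not affect $J$ and is left unchanged by \eqref{eq:flow} and \eqref{eq:gd}.
We therefore take all parameters in $H$, and we assume $H\ne\{0\}$, since otherwise $J\equiv0$.

Let $w(\theta)$ and $\theta^*$ be the orthogonal projections of $\boldsymbol\theta(\pi_\theta)$ and $\boldsymbol\theta(\pi^*)$ onto $H$.
They do not depend on the choices made in Assumption~\ref{asp:real}.
Put $u(\theta)=\theta-w(\theta)$.
Let $\lambda(\pi)\in(0,1]$ be the smallest eigenvalue of $\bar G^\pi$ on $H$, and set
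\[
N(\lambda)=\Big\lceil\frac{\log(2/\lambda)}{1-\gamma}\Big\rceil,\qquad \Lambda(\lambda)=\frac{4N(\lambda)}{\lambda},\qquad
\lambda_*=\lambda(\pi^*),\quad N_*=N(\lambda_*),\quad\Lambda_*=\Lambda(\lambda_*).
\]
The \emph{mismatch coefficient} is
\[
\kappa(\theta)=\int_S\Big(\frac{\dd d^*}{\dd d^{\pi_\theta}}(s)\Big)^2d^{\pi_\theta}(\dd s)=1+\chi^2(d^*|d^{\pi_\theta}).
\]

\begin{theorem}[Characterization of convergence]\label{thm:char}
Let Assumption~\ref{asp:real} hold.
For each $\theta_0$ the flow \eqref{eq:flow} has a unique global solution, and the following are equivalent:
\begin{enumerate}
\item[(i)] $J(\theta_t)\to0$;
\item[(ii)] $\bar\kappa:=\sup_{t\ge0}\kappa(\theta_t)<\infty$;
\item[(iii)] $\sup_{t\ge0}\|\theta_t\|<\infty$;
\item[(iv)] $\|\theta_t-\theta^*\|=\mathcal O(e^{-\beta\lambda_*t})$ and $J(\theta_t)=\mathcal O(e^{-2\beta\lambda_*t})$.
\end{enumerate}
If they hold, then for all $t\ge0$
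\begin{equation}\label{eq:explicit}
\|\theta_t-\theta^*\|\le D:=3\Lambda_*\|u(\theta_0)\|\,e^{3\Lambda_*^4\bar\kappa J(\theta_0)/\beta},\qquad
J(\theta_t)\le J(\theta_0)\exp\big(-\tfrac12\beta\lambda_*^2e^{-4N_*D}\,t\big).
\end{equation}
Moreover, there are always initializations for which both rates in \textup{(iv)} are attained up to constant factors.
\end{theorem}

The proof is in Section~\ref{sec:pf_char}.

\subsection*{Convergence from every initialization}

\begin{theorem}[Global linear convergence]\label{thm:global}
Let Assumption~\ref{asp:real} and at least one of the following conditions hold.
\begin{enumerate}
\item[(a)] $\sup_\theta\kappa(\theta)<\infty$. This is the case if $d^*$ has a density $f\in L^2(\rho)$ with respect to $\rho$, and then $\kappa\le\|f\|^2_{L^2(\rho)}/(1-\gamma)$.
\item[(b)] $J$ is radially unbounded on $H$. This is the case under the hypotheses of Theorem~5 or Theorem~9 of \citet{chen2026}.
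\item[(c)] $A$ is finite and $g$ takes finitely many values. This is the case in every finite MDP.
\end{enumerate}
Then \textup{(i)--(iv)} and \eqref{eq:explicit} hold for every $\theta_0$.
Furthermore, for every $\theta_0$ there is $\eta_0>0$ such that for $0<\eta\le\eta_0$ the iteration \eqref{eq:gd} satisfies
\[
\|\theta^{(n)}-\theta^*\|=\mathcal O\big((1-\eta\beta\lambda_*)^n\big),\qquad J(\theta^{(n)})=\mathcal O\big((1-\eta\beta\lambda_*)^{2n}\big).
\]
\end{theorem}

The density condition in (a) does not involve the features, and it is weaker than the usual requirement that $\dd d^*/\dd\rho$ be bounded.
It can always be arranged without knowledge of the model: begin each episode by drawing actions from $\mu$ for a geometric number of steps.

\begin{corollary}[Roll-in of the reference policy]\label{cor:rollin}
Let Assumption~\ref{asp:real} hold and let $\tilde\rho=d^\mu_\rho$ be the occupancy measure of the policy $\pi(\cdot|s)=\mu$.
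The problem with initial distribution $\tilde\rho$ satisfies \textup{(a)}.
If \eqref{eq:flow}, or \eqref{eq:gd} with a small enough step, is run with $\tilde\rho$ in place of $\rho$, then from every initialization the original suboptimality $V^{\pi_\theta}_\tau(\rho)-V^*_\tau(\rho)$ tends to zero linearly.
\end{corollary}

Both statements are proved in Section~\ref{sec:pf_global}.

\begin{example}[Hat functions and contextual bandits]
If $S$ is a singleton or $\gamma=0$, then $\kappa\equiv1$.
Hence every realizable problem of this kind is covered, including those with the hat functions that \citet[Example~4]{chen2026} give as a case where radial unboundedness fails.
\end{example}

\begin{example}[Linear MDPs and finite state spaces]
In a linear MDP, $d^*-(1-\gamma)\rho$ is a linear combination of the $\psi_i$.
So (a) holds whenever these measures have densities in $L^2(\rho)$.
Condition (a) also holds, for any action space, if $S$ is finite and $\rho$ charges every state.
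\end{example}

\subsection*{A realizable problem on which the flow diverges}

\begin{theorem}[Realizability alone is insufficient]\label{thm:counter}
For every $\gamma\in(0,1)$ and $\tau>0$ there is a linear MDP with $c=0$ and the following properties.
The state space is countable and $\rho$ charges every state.
The action space is compact and $\mu$ has full support.
The features are continuous, lie in the probability simplex of $\R^5$, and take at most three values at each state.
For all $\theta_0$ in a nonempty open set, the flow \eqref{eq:flow} satisfies
\[
\|\theta_t\|\to\infty\qquad\text{and}\qquad J(\theta_t)\ge\tau\quad\text{for all }t\ge0 .
\]
\end{theorem}

The construction is in Section~\ref{sec:pf_counter}.
It meets every hypothesis of \citet[Theorem~9]{chen2026} except \eqref{eq:null}.
It also shows that $L^2(\rho)$ cannot be replaced by $L^1(\rho)$ in (a).

\section{Proofs}

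\subsection{Basic notation}

Kernels act on bounded functions from the left and on measures from the right, and $\nu f=\int f\,\dd\nu$.
``Almost everywhere'' (a.e.) on $S$ and the norm $\|\cdot\|_\infty$ refer to $d^*$.
Since $\gamma d^\pi P_\pi\le d^\pi$, the operators $\gamma P_\pi$ and $R_\pi$ respect equality a.e., and $\|R_\pi f\|_\infty\le\|f\|_\infty/(1-\gamma)$.
Also $d^\pi\ge(1-\gamma)\rho$.
We write $m^\pi(s)=\int_A g(s,a)\pi(\dd a|s)$, and $\partial_h$ denotes the derivative in $\theta$ in the direction $h$.
Note that $0\preceq G^\pi(s)\preceq I$.
Assumption~\ref{asp:real} is in force throughout.

\subsection{Basic results on entropy-regularized MDPs}

The facts in this subsection are known in essence; see \citet[Lemma~2.3]{kerimkulov2025} and \citet[Section~3.2]{chen2026}.
We derive them in the form we need.

Differentiating the log-partition function gives $\nabla_{\theta'}\KL(\pi_{\theta'}|\pi_\theta)=G^{\pi_{\theta'}}(\theta'-\theta)$, and clearly $|\log\frac{\dd\pi_{\theta+h}}{\dd\pi_\theta}|\le2\|h\|$.
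Hence, at every state,
\begin{equation}\label{eq:kl}
\KL(\pi_{\theta+h}|\pi_\theta)=\int_0^1t\,h^\top G^{\pi_{\theta+th}}h\,\dd t\le\min\big(\tfrac12\|h\|^2,2\|h\|\big),\qquad
G^{\pi_{\theta+h}}\succeq e^{-2\|h\|}G^{\pi_\theta}.
\end{equation}
The last inequality uses $\operatorname{Var}X=\min_b\mathbb E(X-b)^2$.

For $\pi\in\Pi_\mu$ let $\pi^+\propto\exp(-Q^\pi_\tau/\tau)\mu$.
The function $\int_A Q^\pi_\tau\,\dd\pi'+\tau\KL(\pi'|\mu)$ equals $\tau\KL(\pi'|\pi^+)$ up to a term that does not depend on $\pi'$.
Subtracting the Bellman equations of $\pi'\in\Pi_\mu$ and $\pi$ therefore gives the performance difference identity
\begin{equation}\label{eq:pd}
V^{\pi'}_\tau-V^\pi_\tau=\tau R_{\pi'}\big[\KL(\pi'|\pi^+)-\KL(\pi|\pi^+)\big].
\end{equation}
We have $(\pi^*)^+=\pi^*$, while $\pi_\theta^+=\pi_{w(\theta)}$ and $\pi_{\theta^*}=\pi^*$ a.e.
Taking first $\pi=\pi^*$, and then $(\pi,\pi')=(\pi_\theta,\pi^*)$, we obtain
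\begin{equation}\label{eq:sandwich}
V^{\pi'}_\tau-V^*_\tau=\tau R_{\pi'}\KL(\pi'|\pi^*),\qquad
0\le V^{\pi_\theta}_\tau-V^*_\tau\le\beta\min\big(\tfrac12\|u(\theta)\|^2,2\|u(\theta)\|\big)\quad\text{a.e.}
\end{equation}

As $g$ is bounded, $\frac{\dd\pi_\theta}{\dd\mu}$ and its logarithm are $C^\infty$ functions of $\theta$ with values in $B_b(S\times A)$.
So $R_{\pi_\theta}=(I-\gamma P_{\pi_\theta})^{-1}$, $V^{\pi_\theta}_\tau\in B_b(S)$, $\bar G^{\pi_\theta}$ and $J$ are $C^\infty$ in $\theta$.
Differentiating \eqref{eq:pd} at $\pi'=\pi=\pi_\theta$ gives
\begin{equation}\label{eq:grad}
\partial_hV^{\pi_\theta}_\tau=\tau R_{\pi_\theta}\big[h^\top G^{\pi_\theta}(\cdot)\,u(\theta)\big]\quad\text{a.e.},\qquad \nabla J(\theta)=\beta\,\bar G^{\pi_\theta}u(\theta).
\end{equation}
Since $u(\theta)\in H$, equations \eqref{eq:sandwich} and \eqref{eq:grad} yield the non-uniform P\L{} inequality
\begin{equation}\label{eq:pl}
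\|\nabla J(\theta)\|^2\ge\beta^2\lambda(\pi_\theta)^2\|u(\theta)\|^2\ge2\beta\lambda(\pi_\theta)^2J(\theta).
\end{equation}

\subsection{Consequences of realizability}

\begin{lemma}[Transitions are linear up to a baseline]\label{lem:linear}
There is a unique linear map $\Psi:B_b(S)\to H$ such that, for every $f$ and a.e.\ $s$, the function $\gamma Pf(s,\cdot)-\langle\Psi f,g(s,\cdot)\rangle$ is $\mu$-a.e.\ constant.
Moreover,
\begin{equation}\label{eq:w}
w(\theta)=\theta^*-\tau^{-1}\Psi\big(V^{\pi_\theta}_\tau-V^*_\tau\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L=\{\langle v,g\rangle+b:v\in\R^p,\ b\in B_b(S)\}$.
It is closed in $B_b(S\times A)$, being the sum of a closed and a finite-dimensional subspace.
We claim that $\gamma Pf\in\mathcal L$ for all $f\in B_b(S)$.

Since $H\neq\{0\}$, there is a Borel set $B\subset A$ with $0<\mu(B)<1$.
Then $q(s)=\pi^*(B|s)$ is bounded away from $0$ and $1$.
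So $\xi=(\mathbf 1_B-q)/\sqrt{q(1-q)}$ is bounded, with mean zero and variance one under each $\pi^*(\cdot|s)$.
Let $0\le\varphi\in B_b(S)$.
For small $\varepsilon$ the policy $\pi^\varepsilon=(1+\varepsilon\sqrt{2\varphi}\,\xi)\pi^*$ lies in $\Pi_\mu$, and $\KL(\pi^\varepsilon|\pi^*)=\varepsilon^2\varphi+\mathcal O(\varepsilon^3)$ uniformly on $S$.
By the first identity in \eqref{eq:sandwich},
\[
\mathcal L\ni\frac{Q^{\pi^\varepsilon}_\tau-Q^{\pi^*}_\tau}{\tau\varepsilon^2}=\gamma PR_{\pi^\varepsilon}\big[\varphi+\mathcal O(\varepsilon)\big]\longrightarrow\gamma PR_{\pi^*}\varphi
\]
uniformly as $\varepsilon\to0$.
By linearity $\gamma PR_{\pi^*}\varphi\in\mathcal L$ for all $\varphi\in B_b(S)$.
The choice $\varphi=f-\gamma P_{\pi^*}f$ proves the claim.

If $\gamma Pf=\langle v,g\rangle+b$, let $\Psi f$ be the projection of $v$ onto $H$.
The description of $H^\perp$ gives the stated property and uniqueness, hence linearity.
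Finally \eqref{eq:w} follows from $Q^{\pi_\theta}_\tau-Q^{\pi^*}_\tau=\gamma P(V^{\pi_\theta}_\tau-V^*_\tau)$.
\end{proof}

The point of the next lemma is that its constants do not depend on $\pi'$.

\begin{lemma}[One policy covers all others]\label{lem:transfer}
Let $\pi,\pi'\in\Pi_\mu$, $\Lambda=\Lambda(\lambda(\pi))$ and $f\in B_b(S)$. Then
\[
\|\Psi f\|\le(1-\gamma)\Lambda\|f\|_\infty,\qquad
\|\Psi R_{\pi'}f\|\le3\Lambda^2\,d^\pi|f|,\qquad
d^{\pi'}\le3\Lambda\,d^\pi .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda(\pi)$, $N=N(\lambda)$ and $\nu=(1-\gamma)\sum_{n<N}\gamma^n\rho P^n_\pi$.
The positive measure $d^\pi-\nu$ has mass $\gamma^N\le\lambda/2$, so
\begin{equation}\label{eq:trunc}
\int_SG^\pi\,\dd\nu\succeq\tfrac\lambda2I\quad\text{on }H.
\end{equation}
By Lemma~\ref{lem:linear}, $G^\pi\Psi f=\int_A(g-m^\pi)\,\gamma Pf\,\dd\pi$ a.e.
Integrating against $\nu$ gives
\[
\|\Psi f\|\le\tfrac4\lambda\,\gamma\nu P_\pi|f| .
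\]
The first claim follows because $\nu(S)\le(1-\gamma)N$.
Each of the $N$ terms of $\gamma\nu P_\pi R_\pi$ is a tail of the series defining $d^\pi$, so we also get $\|\Psi R_\pi f\|\le\Lambda\,d^\pi|f|$.

The resolvent identity and Lemma~\ref{lem:linear} give, a.e.,
\[
R_{\pi'}f-R_\pi f=R_{\pi'}\gamma(P_{\pi'}-P_\pi)R_\pi f=R_{\pi'}\big\langle\Psi R_\pi f,\,m^{\pi'}-m^\pi\big\rangle .
\]
Thus $(1-\gamma)\|R_{\pi'}f-R_\pi f\|_\infty\le2\Lambda\,d^\pi|f|$.
Applying the first claim to this difference gives $\|\Psi R_{\pi'}f\|\le(\Lambda+2\Lambda^2)d^\pi|f|$.
Integrating it against $\rho$ gives $d^{\pi'}f\le(1+2\Lambda)d^\pi f$ for $f\ge0$.
Since $\Lambda\ge1$, the proof is complete.
\end{proof}

In particular $\Psi$ is bounded, so $w$ and $u$ are $C^\infty$.

\begin{lemma}[Estimates on bounded sets]\label{lem:local}
For every $\theta\in H$,
\begin{equation}\label{eq:coercive}
\|\theta-\theta^*\|\le3\Lambda_*\|u(\theta)\|,\qquad \lambda(\pi_\theta)\ge\tfrac12\lambda_*e^{-2N_*\|\theta-\theta^*\|}.
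\end{equation}
The function $\kappa$ is bounded on bounded sets, $\theta^*$ is the only critical point of $J$ in $H$, and
\begin{equation}\label{eq:lin}
\nabla J(\theta)=\beta\,\bar G^{\pi^*}(\theta-\theta^*)+\mathcal O(\|\theta-\theta^*\|^2)\qquad\text{as }\theta\to\theta^*.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, \eqref{eq:sandwich} and Lemma~\ref{lem:transfer} we have $\|w(\theta)-\theta^*\|\le2\Lambda_*\|u(\theta)\|$.
This gives the first inequality.

Let $q=e^{-2\|\theta-\theta^*\|}$.
Then $\pi_\theta\ge q\pi^*$ and $G^{\pi_\theta}\succeq qG^{\pi^*}$ a.e., and by induction $\gamma^n\rho P^n_{\pi_\theta}\ge q^n\gamma^n\rho P^n_{\pi^*}$.
Keeping only the terms $n<N_*$ in $\bar G^{\pi_\theta}$ and using \eqref{eq:trunc} for $\pi^*$ gives the second inequality.
By Lemma~\ref{lem:transfer},
\[
\kappa(\theta)=\int_S\frac{\dd d^*}{\dd d^{\pi_\theta}}(s)\,d^*(\dd s)\le3\Lambda(\lambda(\pi_\theta)),
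\]
which is therefore bounded on bounded sets.

Since $\pi_{\theta^*}=\pi^*$ a.e., \eqref{eq:sandwich} and \eqref{eq:w} give $J(\theta^*)=0$ and $u(\theta^*)=0$.
Conversely, a critical point has $u=0$ by \eqref{eq:pl}, and so equals $\theta^*$.
By \eqref{eq:grad} and \eqref{eq:w} the derivative of $w$ vanishes at $\theta^*$.
Hence $u(\theta)=\theta-\theta^*+\mathcal O(\|\theta-\theta^*\|^2)$, and \eqref{eq:lin} follows from \eqref{eq:grad}.
\end{proof}

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
At every $\theta\in H$,
\[
\big\langle\nabla\tfrac12\|u\|^2,\nabla J\big\rangle\ge-\frac{3\Lambda_*^4\,\kappa}{\beta}\,\|u\|^2\,\|\nabla J\|^2 .
\]
\end{lemma}

\begin{proof}
Let $E=u^\top\bar G^{\pi_\theta}u$.
By \eqref{eq:grad} and \eqref{eq:w}, $\partial_hw=-\Psi R_{\pi_\theta}[h^\top G^{\pi_\theta}(\cdot)u]$.
Since $0\preceq G^{\pi_\theta}\preceq I$, we have $|h^\top G^{\pi_\theta}u|\le\|h\|(u^\top G^{\pi_\theta}u)^{1/2}$.
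Lemma~\ref{lem:transfer} with $(\pi,\pi')=(\pi^*,\pi_\theta)$ and the Cauchy--Schwarz inequality in $L^2(d^{\pi_\theta})$ give
\[
\|\partial_hw\|\le3\Lambda_*^2\|h\|\int_S\big(u^\top G^{\pi_\theta}(s)u\big)^{1/2}d^*(\dd s)\le3\Lambda_*^2\|h\|\sqrt{\kappa E}.
\]
Take $h=\nabla J$, so that $\langle u,h\rangle=\beta E$. Then
\[
\big\langle\nabla\tfrac12\|u\|^2,h\big\rangle=\langle u,h-\partial_hw\rangle\ge\beta E-3\Lambda_*^2\sqrt{\kappa E}\,\|u\|\|h\|\ge-\frac{9\Lambda_*^4\kappa}{4\beta}\|u\|^2\|h\|^2,
\]
where the last step minimizes over $\sqrt E$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:char}}\label{sec:pf_char}
The vector field is smooth and $\frac{\dd}{\dd t}J(\theta_t)=-\|\dot\theta_t\|^2$.
Hence $\|\theta_t-\theta_0\|\le\sqrt{tJ(\theta_0)}$, and the unique local solution is global.

\emph{Statement (ii) implies (iii), (i) and \eqref{eq:explicit}.}
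Let $M=3\Lambda_*^4\bar\kappa/\beta$.
By Lemma~\ref{lem:lyap}, the function $\|u(\theta_t)\|^2e^{2MJ(\theta_t)}$ is nonincreasing.
So $\|u(\theta_t)\|\le\|u(\theta_0)\|e^{MJ(\theta_0)}$.
By \eqref{eq:coercive} we get $\|\theta_t-\theta^*\|\le D$ and $\lambda(\pi_{\theta_t})\ge\frac12\lambda_*e^{-2N_*D}$.
Now \eqref{eq:pl} and Gr\"onwall's inequality give the bound on $J(\theta_t)$.

\emph{Statement (iii) implies (ii)} by Lemma~\ref{lem:local}.

\emph{Statement (i) implies (iii).}
We have $d^{\pi_\theta}-d^*=\gamma d^{\pi_\theta}(P_{\pi_\theta}-P_{\pi^*})R_{\pi^*}$, and $J(\theta)=\beta\,d^{\pi_\theta}\KL(\pi_\theta|\pi^*)$ by \eqref{eq:sandwich}.
The inequalities of Pinsker and Jensen therefore bound the total variation norm of $d^{\pi_\theta}-d^*$ by $(1-\gamma)^{-1}\sqrt{2J(\theta)/\beta}$.
Suppose that $\theta=\theta^*+rv$ with $\|v\|=1$ and $r\ge1$.
By \eqref{eq:kl}, a.e.,
\[
\KL(\pi_\theta|\pi^*)=\int_0^rt\,v^\top G^{\pi_{\theta^*+tv}}v\,\dd t\ge\tfrac12e^{-2}\,v^\top G^{\pi^*}v .
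\]
Integrating against $d^{\pi_\theta}$ gives
\[
\frac{J(\theta)}\beta\ge\frac{1}{2e^2}\Big(\lambda_*-\frac{\sqrt{2J(\theta)/\beta}}{1-\gamma}\Big).
\]
This fails when $J(\theta)$ is small enough.
So (i) forces $\|\theta_t-\theta^*\|<1$ for all large $t$.

\emph{Statements (i)--(iii) imply (iv).}
Every limit point of the bounded trajectory minimizes $J$, so $e_t:=\|\theta_t-\theta^*\|\to0$ by Lemma~\ref{lem:local}.
By \eqref{eq:lin} there is $C$ such that, whenever $e_t\le1$,
\begin{equation}\label{eq:ode}
\tfrac{\dd}{\dd t}e_t^2\le-2(\beta\lambda_*-Ce_t)\,e_t^2 .
\end{equation}
Thus $e_t$ decays exponentially and $\int_0^\infty e_t\,\dd t<\infty$.
A second use of \eqref{eq:ode} gives $e_t=\mathcal O(e^{-\beta\lambda_*t})$.
By \eqref{eq:lin}, $J$ is comparable to $\|\theta-\theta^*\|^2$ near $\theta^*$, which proves (iv).
Clearly (iv) implies (i).

\emph{Sharpness.}
Let $v\in H$ be a unit eigenvector of $\bar G^{\pi^*}$ for $\lambda_*$, and let $\theta_0=\theta^*+\varepsilon v$.
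For small $\varepsilon>0$, \eqref{eq:ode} gives $e_t\le2\varepsilon e^{-\beta\lambda_*t}$.
By \eqref{eq:lin} the derivative of $e^{\beta\lambda_*t}\langle v,\theta_t-\theta^*\rangle$ is then $\mathcal O(\varepsilon^2e^{-\beta\lambda_*t})$.
So $e_t\ge\frac\varepsilon2e^{-\beta\lambda_*t}$ for all $t$ if $\varepsilon$ is small enough.
\qed

\subsubsection{Proofs of Theorem~\ref{thm:global} and Corollary~\ref{cor:rollin}}\label{sec:pf_global}

Case (c) needs a different Lyapunov function.
For a subspace $F\subset\R^p$ let $\theta_F$ be the orthogonal projection of $\theta$ onto $F$.

\begin{lemma}[Finitely many directions]\label{lem:finite}
Let $\mathcal V\subset\R^p$ be a finite set of unit vectors and let $B>0$.
There are a finite family $\mathcal F\ni\R^p$ of subspaces and constants $C_F\ge0$ with the following property.
If $F$ attains the maximum in
\[
\Phi(\theta)=\max_{F\in\mathcal F}\big(\|\theta_F\|^2+C_F\big)
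\]
and $\|x-\theta\|\le B$, then $\langle\theta_F,v\rangle\langle v,x\rangle\ge0$ for all $v\in\mathcal V$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of $\R^p$ and all intersections of hyperplanes $v^\perp$ with $v\in\mathcal V$.
Let $\varepsilon$ be the smallest nonzero value of $\|v_F\|$ over $v\in\mathcal V$ and $F\in\mathcal F$.
Put $C_0=0$ and $C_{j+1}=C_j+\varepsilon^{-2}(B+\sqrt{C_j})^2$, and let $C_F=C_j$ when $F$ has codimension $j$.

Suppose that $F$ attains the maximum and has codimension $j$.
Comparison with $\R^p$ gives $\|\theta-\theta_F\|^2\le C_j$.
If $v_F=0$, then $\langle\theta_F,v\rangle=0$.
Otherwise $F'=F\cap v^\perp$ has codimension $j+1$, and comparison with $F'$ gives
\[
\langle\theta_F,v\rangle^2/\|v_F\|^2=\|\theta_F\|^2-\|\theta_{F'}\|^2\ge C_{j+1}-C_j .
\]
Hence $|\langle\theta_F,v\rangle|\ge B+\sqrt{C_j}\ge|\langle x-\theta_F,v\rangle|$, which proves the claim.
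\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We first check the special cases named in (a) and (b).
If $d^*=f\rho$, then $\frac{\dd d^*}{\dd d^{\pi_\theta}}\le f/(1-\gamma)$ a.e., and integration against $d^*$ gives the bound on $\kappa$.
Under the hypotheses of \citet{chen2026}, their Theorems~2 and~6 state that $\KL(\pi_\theta|\mu)(s)\to\infty$ for each $s$ as $\|\theta\|\to\infty$, in $\R^p$ or, for simplex features, in $\mathbf 1^\perp\supset H$.
Since $J(\theta)\ge\tau\rho\KL(\pi_\theta|\mu)-C$ for a constant $C$, Fatou's lemma gives (b).

\emph{Cases (a) and (b).}
On the set $\{J\le J(\theta_0)\}$ the function $\kappa$ is bounded by some $\kappa_0$; in case (b) this follows from Lemma~\ref{lem:local}.
So (ii) holds for the flow.
For the iteration put
\[
L=\tfrac12\log(1+\|u\|^2)+\big(1+3\Lambda_*^4\kappa_0/\beta\big)J,\qquad
\mathcal K=\{\theta\in H:J(\theta)\le J(\theta_0),\ L(\theta)\le L(\theta_0)\}.
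\]
The set $\mathcal K$ is compact by \eqref{eq:coercive}, and $\langle\nabla L,\nabla J\rangle\ge\|\nabla J\|^2$ on $\mathcal K$ by Lemma~\ref{lem:lyap}.
Let $C$ bound $\|\nabla J\|$ and the Hessians of $J$ and $L$ on the closed $1$-neighbourhood of $\mathcal K$.
For $\eta\le1/C$, Taylor's formula shows that a step from a point of $\mathcal K$ lowers both $J$ and $L$ by at least $\frac\eta2\|\nabla J\|^2$.
So the iterates stay in $\mathcal K$.

\emph{Case (c).}
As $A$ is finite, $\KL(\pi_\theta|\mu)$ and $V^{\pi_\theta}_\tau$ are bounded uniformly in $\theta$.
By \eqref{eq:w}, $B:=1+\sup_\theta\|w(\theta)\|$ is finite.
A covariance matrix is half the second moment of the difference of two independent copies.
Therefore $\bar G^{\pi_\theta}=\sum_{v\in\mathcal V}\alpha_v(\theta)vv^\top$ with $\alpha_v\ge0$, where $\mathcal V$ is the finite set of normalized differences of distinct feature values.
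Take $\Phi$ from Lemma~\ref{lem:finite}.
If $\|\theta'-\theta\|\le1$ and $F$ attains the maximum at $\theta'$, then the lemma with $x=u(\theta)$ gives
\begin{equation}\label{eq:sign}
\langle\theta'_F,\nabla J(\theta)\rangle=\beta\sum_{v\in\mathcal V}\alpha_v(\theta)\langle\theta'_F,v\rangle\langle v,u(\theta)\rangle\ge0 .
\end{equation}
The map $t\mapsto\Phi(\theta_t)$ is locally Lipschitz.
Wherever it is differentiable, its derivative is that of any maximizing quadratic, which is nonpositive by \eqref{eq:sign}.
So the flow stays in the compact set $\mathcal K=\{\theta\in H:\Phi(\theta)\le\Phi(\theta_0)\}$, and (iii) holds.
Next let $\eta\max_{\mathcal K}\|\nabla J\|\le1$, $\theta\in\mathcal K$ and $\theta'=\theta-\eta\nabla J(\theta)$.
With $F$ maximizing at $\theta'$,
\[
\Phi(\theta')-\Phi(\theta)\le\|\theta'_F\|^2-\|\theta_F\|^2\le2\langle\theta'_F,\theta'-\theta\rangle\le0 .
\]
So the iterates stay in $\mathcal K$ too.

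\emph{The discrete rate.}
In every case the iterates stay in a compact set that does not depend on the small step $\eta$.
After reducing $\eta_0$, each step lowers $J$ by at least $\frac\eta2\|\nabla J\|^2$, and $\eta\beta\le\frac12$.
Then $\nabla J(\theta^{(n)})\to0$, so $e_n:=\|\theta^{(n)}-\theta^*\|\to0$ by Lemma~\ref{lem:local}.
By \eqref{eq:lin}, $e_{n+1}\le(1-\eta\beta\lambda_*)(1+Ce_n)e_n$ for some $C$.
This gives first $\sum_ne_n<\infty$ and then the stated rates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rollin}]
Lemma~\ref{lem:transfer}, applied with the initial distribution $\tilde\rho$ and $\pi=\mu$, gives a constant $C$ with
\[
d^{\pi^*}_{\tilde\rho}\le C\,d^\mu_{\tilde\rho}=C(1-\gamma)^2\sum_{n\ge0}(n+1)\gamma^n\rho P_\mu^n .
\]
Let $(s_n)$ be the chain with kernel $P_\mu$ started from $\rho$, and let $T$ be independent of it with $\mathbb P(T=n)=(1-\gamma)\gamma^n$.
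Then $s_T$ has law $\tilde\rho$, and the density of $d^\mu_{\tilde\rho}$ with respect to $\tilde\rho$ is $(1-\gamma)\mathbb E[T+1\,|\,s_T=\cdot\,]$.
This is square integrable by Jensen's inequality, so (a) holds.
Finally $V^{\pi_\theta}_\tau\ge V^*_\tau$ and $\tilde\rho\ge(1-\gamma)\rho$.
So the suboptimality for $\rho$ is at most $(1-\gamma)^{-1}$ times that for $\tilde\rho$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:counter}}\label{sec:pf_counter}

Since $c=0$, changing $\tau$ only multiplies $J$ by a constant and rescales time, so we take $\tau=1$.
We work with features in $\R^4$ and pass to the simplex at the end.
Write $\theta=(x,\zeta)$ with $x=(r,y,z)$, let $\ee_r,\ee_y,\ee_z,\ee_\zeta$ be the coordinate vectors, and identify $\R^3$ with $\{\zeta=0\}$.
The target will be $-W(z)\ee_y$ for a function $W$ that increases on $[0,\infty)$.
We first find an unbounded sequence of orthogonal projections onto planes through this target.
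We then build an MDP whose flow performs these projections one after another, with $\zeta$ acting as a clock.
The symbol $\asymp$ means equality up to positive constant factors, and constants may depend on $\gamma$.

\medskip\noindent\textbf{Step 1: the target.}
Let $\sigma(t)=1/(1+e^{-t})$ and $b_n=2^{39n}$, and define
\[
F_n(z)=\int_0^zt\,\sigma'(t-2b_n)\,\dd t,\qquad W=\gamma\sum_{n\ge1}2^{-n}F_n .
\]
By \eqref{eq:kl}, $F_n(z)$ is the KL divergence of the Bernoulli law with mean $\sigma(z-2b_n)$ from the one with mean $\sigma(-2b_n)$.
For $z\ge0$ we have $0\le W(z)\le z$ and $0\le W'(z)\le z$.
Since $\sigma'$ is a probability density with $\sigma'(t)\asymp e^{-|t|}$, for large $n$
\begin{equation}\label{eq:W}
W(3b_n)-W(b_n)\asymp2^{-n}b_n,\qquad W'(z)\le e^{-b_n/3}\quad\text{if }|z-b_n|\le2\text{ or }|z-3b_n|\le2 .
\end{equation}

\medskip\noindent\textbf{Step 2: an unbounded sequence of projections.}
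We define points $(y_k,z_k)$ in rounds $n=n_0,n_0+1,\dots$, where $n_0$ is large.
Round $n$ first moves from $(0,3b_{n-1})$ to $(0,3b_n)$.
It then makes $8^n$ laps of the rectangle
\[
(0,3b_n)\to(-b_n,3b_n)\to(-b_n,b_n)\to(0,b_n)\to(0,3b_n).
\]
Each of these segments, including the first, is divided into $4^n$ equal steps.
Let $r_0=2^{40n_0}$.
Define $x_k=(r_k,y_k,z_k)$ by letting $r_k$ be the larger root of the quadratic equation
\begin{equation}\label{eq:proj}
\big\langle x_k-x_{k-1},\,x_k+W(z_k)\ee_y\big\rangle=0 .
\end{equation}
In round $n$ this equation reads $r_k(r_k-r_{k-1})=\mathcal O(4^{-n}b_n^2)$.
As long as $r_{k-1}\ge b_n$, the root exists, $r_k\ge r_{k-1}/2$, and $\|x_k-x_{k-1}\|=\mathcal O(4^{-n}b_n)$.
By \eqref{eq:proj},
\[
\|x_k\|^2-\|x_{k-1}\|^2=-2W(z_k)(y_k-y_{k-1})-\|x_k-x_{k-1}\|^2 .
\]
So a full lap increases $\|x\|^2$ by
\[
2b_n\big(W(3b_n)-W(b_n)\big)-\mathcal O(4^{-n}b_n^2)\asymp2^{-n}b_n^2 .
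\]
Within one lap, or on the first segment, $\|x\|^2$ varies by $\mathcal O(b_n^2)$.
Also $\|x\|^2-r^2\le10b_n^2$, and $b_n^2=4^{-n}2^{80n}$.
None of these constants depends on $n_0$.
If $n_0$ is large, it follows by induction that round $n$ increases $\|x\|^2$ by an amount $\asymp2^{80n}$, and that $r\asymp2^{40n}=2^nb_n$ throughout this round.
In particular the condition $r_{k-1}\ge b_n$ never fails.

Fix such an $n_0$.
If step $k$ lies in round $n$, then $k\asymp2^{5n}$.
Hence, for large $k$,
\begin{equation}\label{eq:orbit}
r_k\asymp k^8,\qquad \max_{j\le k}\|x_j\|=(1+o(1))r_k,\qquad\|x_k-x_{k-1}\|=\mathcal O(k^{-3/5}r_k),\qquad z_k\ge k^7 .
\end{equation}
Let $v_k=(v_{k,r},v_{k,y},v_{k,z})$ be a unit vector parallel to $x_k-x_{k-1}$ with $v_{k,y}\ge0$.
Let $I_k$ be the set of points of $\R^3$ within distance $2$ of the segment $[x_{k-1},x_k]$.
Either $v_{k,y}=0$, or $z_{k-1}=z_k\in\{b_n,3b_n\}$.
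So \eqref{eq:W} and \eqref{eq:proj} give, for large $k$ and $x\in I_k$,
\begin{equation}\label{eq:flat}
0\le v_{k,y}W'(z)\le e^{-k^6},\qquad\langle v_k,x+W(z)\ee_y\rangle=\langle v_k,x-x_k\rangle+\mathcal O(e^{-k^6}).
\end{equation}

\medskip\noindent\textbf{Step 3: the MDP.}
Put
\begin{gather*}
\alpha_k=\sum_{j>k}\frac{2j}{r_j}=\mathcal O(k^{-6}),\qquad h_k=\ee_\zeta-\alpha_k\ee_r,\qquad\tilde v_k=v_k+\alpha_kv_{k,r}\ee_\zeta,\\
\delta_k=e^{-k/10},\qquad\rho_k=e^{-k(k+1)/2},\qquad\hat\rho_n=\tfrac12e^{b_1-b_n}.
\end{gather*}
Note that $\langle h_k,\tilde v_k\rangle=0$.
Let $k_0$ be large.
All $\mathcal O$ and $o$ terms below refer to $k\to\infty$ and are uniform in $k_0$ and in $\theta$.

The states are $s_k$ for $k\ge k_0$, $\hat s_n$ for $n\ge1$, and an absorbing state $\partial$.
Let $\rho(s_k)=\rho_k$ and $\rho(\hat s_n)=\hat\rho_n$, and give the remaining positive mass to $\partial$.
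Under $\mu$ the features have the following laws:
\begin{itemize}
\item $g(s_k,\cdot)$ takes the values $0$, $h_k$, $h_k+\delta_k\tilde v_k$ with odds $2:e^{-4k}:e^{-4k}$;
\item $g(\hat s_n,\cdot)$ takes the values $0$, $\ee_z$ with odds $1:e^{-2b_n}$;
\item $g(\partial,\cdot)=0$.
\end{itemize}
To realize this, let $A$ be the product over all states of these finite sets of values, let $\mu$ be the product of these laws, and let $g(s,a)$ be the $s$-th coordinate of $a$.
Then $A$ is compact and metrizable, $\mu$ has full support, and $g$ is continuous.
The component $g_y$ lies in $[0,1]$, so
\[
P(\cdot|s,a)=\big(1-g_y(s,a)\big)\boldsymbol\delta_\partial+g_y(s,a)\sum_{n\ge1}2^{-n}\boldsymbol\delta_{\hat s_n}
\]
is a transition kernel, where $\boldsymbol\delta_s$ is the point mass at $s$.

As $c=0$, we have $V^*_\tau=0$.
Moreover $V^{\pi_\theta}_\tau(\partial)=0$ and $V^{\pi_\theta}_\tau(\hat s_n)=F_n(z)$.
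Therefore
\[
J(\theta)=\sum_{j\ge k_0}\rho_j\Big[\KL(\pi_\theta|\mu)(s_j)+W(z)\langle m^{\pi_\theta}(s_j),\ee_y\rangle\Big]+\sum_{n\ge1}\hat\rho_nF_n(z).
\]
Let $\pp_j$ be the probability under $\pi_\theta(\cdot|s_j)$ that $g\ne0$.
Given this event, the third value has probability $\qq_j=\sigma(\delta_j\langle\tilde v_j,\theta\rangle)$.
With $\ell_j=\langle h_j,\theta\rangle-4j$ we have
\begin{equation}\label{eq:logit}
\Big|\log\frac{\pp_j}{1-\pp_j}-\ell_j\Big|\le2\delta_j\|\theta\|,\qquad \ell_j-\ell_{j-1}=\frac{2jr}{r_j}-4 .
\end{equation}
Put $u=\theta+W(z)\ee_y$.
Differentiating $J$, and computing $G^{\pi_\theta}(s_j)$ by conditioning on whether $g\neq0$, gives
$\nabla J=\sum_jT_j+\sum_n\hat\rho_nF_n'(z)\ee_z$, where
\begin{equation}\label{eq:T}
T_j=\rho_j\pp_j\Big[(1-\pp_j)\langle\bar h_j,u\rangle\bar h_j+\qq_j(1-\qq_j)\delta_j^2\langle\tilde v_j,u\rangle\tilde v_j+\qq_j\delta_jv_{j,y}W'(z)\ee_z\Big]
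\end{equation}
and $\bar h_j=h_j+\qq_j\delta_j\tilde v_j$.

\medskip\noindent\textbf{Step 4: the vector field during stage $k$.}
For $k>k_0$ let
\[
\mathcal T_k=\big\{\theta:\ x\in I_k,\ 0\le\ell_k\le2k+\sqrt k\big\}.
\]
By \eqref{eq:orbit} and \eqref{eq:logit},
\begin{equation}\label{eq:gap}
\ell_k-\ell_{k-1}=2k+\mathcal O(k^{2/5})\qquad\text{whenever }x\in I_k .
\end{equation}
Let $\theta\in\mathcal T_k$.
Then $\zeta=\ell_k+4k+\alpha_kr=\mathcal O(k^2)$, $\|\theta\|\le2r$, and $r\ge0.9\,r_i$ for all $i\le k$.
By \eqref{eq:T}, $\|T_j\|=\mathcal O(k^8\rho_j\pp_j)$ uniformly in $j$.

For $j\in\{k-1,k\}$ we have $\langle h_j,u\rangle=\ell_j+4j\in[k,7k]$.
For these $j$ define the positive quantities
\[
\omega_j=\rho_j\pp_j(1-\pp_j)\langle h_j,u\rangle,\qquad\omega=\omega_{k-1}+\omega_k,\qquad\xi=\rho_k\pp_k\qq_k(1-\qq_k)\delta_k^2 .
\]
By \eqref{eq:logit} we have $\omega_k=\rho_ke^{-\ell_k+o(k)}$.
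By \eqref{eq:gap} we have $\ell_{k-1}\le o(k)$.
Since $\rho_{k-1}=e^k\rho_k$, each of $\omega_{k-1}$, $\rho_{k-1}\pp_{k-1}$ and $\rho_{k-1}e^{\ell_{k-1}}$ is of the form $\rho_ke^{\ell_k-k+o(k)}$.
Thus
\begin{equation}\label{eq:speeds}
\omega=\rho_k\exp\big(-\tfrac k2+\big|\ell_k-\tfrac k2\big|+o(k)\big),\qquad\xi\asymp\rho_ke^{-k/5}.
\end{equation}
We claim that on $\mathcal T_k$
\begin{equation}\label{eq:field}
\nabla J=\omega_{k-1}h_{k-1}+\omega_kh_k+\xi\langle\tilde v_k,u\rangle\tilde v_k+\mathcal O(\omega e^{-k/11}).
\end{equation}
There are five kinds of error terms. Note that $\omega\ge e^{-k^2}$.
\begin{enumerate}
\item By \eqref{eq:flat}, $T_k$ differs from $\omega_kh_k+\xi\langle\tilde v_k,u\rangle\tilde v_k$ by $\mathcal O(k^8\delta_k\omega_k+e^{-k^6})$.
\item $T_{k-1}$ differs from $\omega_{k-1}h_{k-1}$ by $\mathcal O(k^8\delta_{k-1}\rho_{k-1}\pp_{k-1})$, which is at most $\omega e^{-k/10+o(k)}$.
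\item The terms with $j>k$ sum to $\mathcal O(k^8\rho_{k+1})$, which is at most $\omega e^{-k/2+o(k)}$ by \eqref{eq:speeds}.
\item Let $k_0\le j\le k-2$. As $k_0$ is large, $2\delta_j\|\theta\|\le4\delta_jr\le r/r_{j+1}$. Hence, by \eqref{eq:logit},
\[
\rho_j\pp_j\le\rho_je^{\ell_j+r/r_{j+1}}\le\rho_{k-1}e^{\ell_{k-1}}\exp\sum_{i=j+1}^{k-1}\Big(i+4-(2i-1)\frac r{r_i}\Big).
\]
Each summand is at most $-i/2$, and $i=k-1$ occurs. So these fewer than $k$ terms contribute at most $\omega e^{-k/2+o(k)}$ in total.
\item Since $b_n+|z-2b_n|\ge b_n/2+z/4$, we have $\sum_n\hat\rho_nF'_n(z)=\mathcal O(ze^{-z/4})$. This is $\mathcal O(e^{-k^6})$ by \eqref{eq:orbit}.
\end{enumerate}
This proves \eqref{eq:field}.
Now use $\langle h_k,\tilde v_k\rangle=0$, the bounds $\alpha_k=\mathcal O(k^{-6})$ and $\alpha_k\zeta=\mathcal O(k^{-4})$, and \eqref{eq:flat}.
We find that in $\mathcal T_k$ the flow satisfies
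\begin{equation}\label{eq:reduced}
\dot\ell_k=-(1+o(1))\,\omega,\qquad
\dot x=-\xi\big(\langle v_k,x-x_k\rangle+\mathcal O(k^{-4})\big)v_k+\mathcal O(k^{-6}\omega).
\end{equation}

\medskip\noindent\textbf{Step 5: stage $k$ performs projection $k$.}
Suppose that at some time $t_{k-1}$
\begin{equation}\label{eq:entry}
\varepsilon_{k-1}:=\|x(t_{k-1})-x_{k-1}\|\le1,\qquad k\le\ell_k\le2k+\sqrt k .
\end{equation}
We show that the flow stays in $\mathcal T_k$ until a finite time $t_k$ at which $\ell_k=0$, and that
\begin{equation}\label{eq:error}
\varepsilon_k:=\|x(t_k)-x_k\|\le\varepsilon_{k-1}+Ck^{-4},
\end{equation}
with $C$ independent of $k$ and $k_0$.

While the flow is in $\mathcal T_k$, the first equation in \eqref{eq:reduced} shows that $\ell_k$ decreases and that $\int\omega\,\dd t\le3k$.
Put $\chi(t)=\exp(-\int_{t_{k-1}}^t\xi\,\dd t')\in(0,1]$.
Variation of constants in the second equation gives
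\[
x(t)=x_k+\chi(t)(x_{k-1}-x_k)+\big[I-(1-\chi(t))v_kv_k^\top\big]\big(x(t_{k-1})-x_{k-1}\big)+\mathcal O(k^{-4}).
\]
Here we used that $x_{k-1}-x_k$ is parallel to $v_k$, and that $\int_{t_{k-1}}^t\xi(t')\chi(t)/\chi(t')\,\dd t'\le1$.
The matrix in square brackets has norm at most one.
So $x(t)$ stays within $\varepsilon_{k-1}+\mathcal O(k^{-4})<2$ of the segment $[x_{k-1},x_k]$.
The flow can therefore leave $\mathcal T_k$ only through $\ell_k=0$.
It gets there at a finite time $t_k$, because $\omega$ is bounded below on $\mathcal T_k$.

On the way, $\ell_k$ crosses the interval $[\frac k2,\frac k2+1]$.
By \eqref{eq:speeds} this takes time $\rho_k^{-1}e^{k/2+o(k)}$, so
\[
\int_{t_{k-1}}^{t_k}\xi\,\dd t\ge e^{3k/10-o(k)}.
\]
Hence $\chi(t_k)\|x_{k-1}-x_k\|\le k^{-4}$, and \eqref{eq:error} follows.

\medskip\noindent\textbf{Step 6: conclusion.}
Choose $k_0$ so large that all the estimates above hold and $C\sum_{k>k_0}k^{-4}\le\frac12$.
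Start the flow in the nonempty open set
\[
\|x-x_{k_0}\|<\tfrac12,\qquad k_0+1<\ell_{k_0+1}<2(k_0+1).
\]
Then \eqref{eq:entry} holds for $k=k_0+1$ with $t_{k_0}=0$.
Suppose that it holds for all indices up to $k$.
By \eqref{eq:error} we get $\varepsilon_k\le1$, so $x(t_k)\in I_{k+1}$.
By \eqref{eq:gap}, at time $t_k$ we have $\ell_{k+1}=2(k+1)+\mathcal O(k^{2/5})$.
Thus \eqref{eq:entry} holds for $k+1$, and by induction for all $k>k_0$.

The solution is global and $\|x(t_k)\|\to\infty$, so $t_k\to\infty$.
Since $x(t)\in I_k$ on $[t_{k-1},t_k]$, we conclude from \eqref{eq:orbit} that $z(t)\to\infty$.
As $J$ decreases along the flow, for every $t$
\[
J(\theta_t)\ge\hat\rho_1\lim_{z\to\infty}F_1(z)=\tfrac12\log(1+e^{2b_1})\ge1 .
\]

Finally, let $U:\R^4\to\mathbf 1^\perp\subset\R^5$ be a linear isometry and put $g'=\frac15\mathbf 1+\frac1{20}Ug$.
Since $\|g\|\le4$, these features lie in the simplex.
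Both $1$ and $g_y$ are linear functions of $g'$, so the MDP is linear in $g'$.
A parameter $\theta'$ for $g'$ gives the same policy as $\theta=U^\top\theta'/20$ for $g$.
This map is surjective, and it sends the flow for $g'$ to the flow above, slowed down by the factor $400$.
\qed

\section{Conclusion}

Under $Q^\pi_\tau$-realizability, entropy-regularized log-linear PG converges exactly when the distribution mismatch stays bounded along the flow, and the convergence is then linear with exponent $2\tau\lambda_*/(1-\gamma)$.
Square-integrable coverage, which a roll-in always provides, makes any condition on the features beyond boundedness unnecessary.
Without coverage the flow can diverge even in a linear MDP.
Our results assume exact gradients, the admissible step size depends on the initialization, and we have not optimized the constants in \eqref{eq:explicit}.
We do not know whether a density in $L^q(\rho)$ with $1<q<2$ suffices in Theorem~\ref{thm:global}(a).

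\end{document}
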